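# Approximating LTL Violation Probabilities of Branching Processes in Randomized Singly Exponential Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multi-type branching process generates a random infinite tree, which violates an LTL formula if one of its branches does. Kiefer, Semukhin and Widdershoven showed that deciding whether the violation probability is zero is PSPACE-complete, and left its approximation open. Known approximation methods take time doubly exponential in the formula. We give a randomized algorithm that approximates the violation probability within relative error $\varepsilon$, in time singly exponential in the formula and polynomial in the process and in $1/\varepsilon$. It applies to all branching processes and all LTL formulas. In contrast, comparing the same probability exactly with a threshold is 2EXPTIME-hard.

## 1 Introduction

Branching processes (BPs) combine probabilistic choice with the branching of a tree, and include both Markov chains and transition systems as special cases. For a BP $\mathcal B$ and an LTL formula $\varphi$, let $\mathbb P_{\mathcal B}(\varphi)$ be the probability that all branches of the generated tree satisfy $\varphi$. We call $\nu:=1-\mathbb P_{\mathcal B}(\varphi)$ the *violation probability*.

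The main theorem of Kiefer, Semukhin and Widdershoven [14] says that deciding $\nu=0$ is PSPACE-complete, and so possible in singly exponential time. Their algorithm does not estimate a positive $\nu$, and they leave this to future work. Exact answers are expensive: already deciding $\nu=1$ is 2EXPTIME-complete [14, Theorem 19]. To our knowledge, the best available approximation method translates $\varphi$ into a deterministic parity automaton, derives polynomial equations [5], and solves them with Newton's method [10]. It is doubly exponential in $\varphi$.

We show that approximation does not need the second exponential. Our main result (Theorem 11) is a randomized algorithm that, with high probability, computes $\nu$ up to a factor $1\pm\varepsilon$ in time
$$2^{O(n)}\cdot\mathrm{poly}(|\mathcal B|,|\varphi|,1/\varepsilon),$$
where $n$ is the number of distinct temporal subformulas of $\varphi$. It returns $0$ exactly when $\nu=0$. Thus the singly exponential time bound for qualitative model checking extends to approximate quantitative model checking. Unlike the doubly exponential method, ours uses randomness and is polynomial in $1/\varepsilon$ rather than $\log(1/\varepsilon)$. We claim polynomial space only for its zero test.

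There are two obstacles. To see the first, take $\varphi=\mathsf F D$ and the BP
$$X\overset{1/2+\delta}{\hookrightarrow}XX\qquad X\overset{1/2-\delta}{\hookrightarrow}D\qquad D\overset{1}{\hookrightarrow}D .$$
Here $\nu=4\delta/(1+2\delta)$. As $\delta$ is given in binary, violations can be exponentially rare and become apparent only at exponential depth. So we cannot just sample trees.

Second, different branches of one tree can be accepted from different states of the LTL tableau. For a Markov chain these events are disjoint, which leads to linear equations. For a BP they overlap, and the natural equations have one variable for each *set* of tableau states.

We simulate this doubly exponential system without constructing it. First we replace it by a BP in which survival is not rare and is essentially decided after polynomially many forks. Then we show how to jump over the very long paths between forks. The jumps rely on a property of LTL: along a random path, few positions matter in expectation, however long the path is (Lemma 10).

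**Related work.** For Markov chains, LTL probabilities can be computed exactly in singly exponential time [7, 8, 3]; see [4] for recent work on other unambiguous specifications. For BPs we build on [14] and [5]. In particular, Section 3.2 is a quantitative version of the spectral-radius analysis of [14], with one correction (Remark 3). The approximation scheme for counting the words of an NFA [1] also avoids a subset construction, but for finite words whose length is given in unary.

Several general ideas come from elsewhere. Our thinned BP is an approximate form of the classical restriction of a BP to its surviving individuals [2]. We also use a change of measure along one branch [16], splitting guided by a subsolution [9], and the refinement of estimates along a slowly changing parameter [12]. Alternating squaring with sparsification is familiar from linear solvers [17], and our sparsifier uses importance sampling in the style of [13, 15]. The connection between LTL and cascades of flip-flops is classical; see [6].

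## 2 Preliminaries

**Branching processes.** A BP $\mathcal B$ has a finite set $\Gamma$ of types, a start type $X_0$, and finitely many rules $X\overset{p}{\hookrightarrow}X_1\cdots X_k$ with $k\ge1$. The probabilities are positive rationals, written in binary, and sum to $1$ for each $X$. In the generated tree, every node independently chooses a rule for its type, which determines its children.

**Survival.** Our auxiliary BPs may have empty right-hand sides. Such a BP *survives* if its tree is infinite. Its *survival operator* $F$ acts on $[0,1]$-valued functions on types by $F(z)(X)=\sum p\,(1-\prod_i(1-z(X_i)))$, summing over the rules of $X$. It is monotone, and its iterates on the constant $1$ decrease to the survival probabilities $y$. Hence, with pointwise inequalities,
$$y=F(y),\qquad\text{and}\qquad z\le F(z)\ \text{ implies }\ z\le y.\tag{1}$$

**LTL.** Formulas are built from sets of types using $\neg,\wedge,\bigcirc$ (next) and $\mathsf U$ (until). List the temporal subformulas of $\varphi$ as $\psi_1,\dots,\psi_n$, smaller ones first, and put $\psi_{n+1}:=\bigcirc\varphi$. A type $Y$ and a vector $x\in\{0,1\}^{n+1}$ give each subformula a truth value. Atoms and Boolean connectives are evaluated as usual. The formula $\psi_j=\bigcirc\psi$ has value $x_j$, and $\psi_j=\psi'\,\mathsf U\,\psi$ has value $\psi\vee(\psi'\wedge x_j)$. Let $g_Y(x)_j$ be the value of $\psi$ in the first case, and of $\psi_j$ in the second.

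We use the correctness of this standard tableau [19, 8]. For every word $Y_0Y_1\cdots$ there is exactly one sequence with $x^i=g_{Y_i}(x^{i+1})$ such that, for each $\psi_j=\psi'\,\mathsf U\,\psi$, infinitely many steps $i$ are *$j$-accepting*: $x^i_j=0$, or $\psi$ is true under $(Y_i,x^{i+1})$. The word satisfies $\varphi$ if and only if $x^0_{n+1}=1$.

A map $g$ on bit vectors is *triangular* if, for each $j$ and each choice of $x_1,\dots,x_{j-1}$, the bit $g(x)_j$ is either constant ($g$ *sets* bit $j$) or equal to $x_j$. Each $g_Y$ is triangular. Triangular maps are closed under composition and direct product.

**The product.** We make all rules binary. Long rules are split using auxiliary types $Y$, for which $g_Y$ is the identity and no step is accepting. Short rules are padded with a type $\bot$, where $\bot\hookrightarrow\bot\bot$. A *direction* $a$ is a rule together with one of its two children. Write $\bar a$ for the other direction of that rule, and $p_a$ for the rule's probability.

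A *state* is a pair $(Y,x)$ with $Y\neq\bot$. A direction $a$ from $Y$ to $Z\ne\bot$ gives the edges $(Y,g_Y(x))\xrightarrow{a}(Z,x)$. An infinite run is *accepting* if it has infinitely many $j$-accepting steps for every until formula $\psi_j$. Let $N$ be $2^{n+1}$ times the encoding length of the binary BP. Then $N$ bounds the numbers of states and directions, and $p_a\ge2^{-N}$.

A *set* of states always consists of states of one type. Write $Pw$ for the set reached from $P$ by the word $w$ of directions, and identify $q$ with $\{q\}$. A state has at most one $a$-predecessor, so **disjoint sets have disjoint images**.

For any collection $C$ of states, the *$C$-process* labels the root with a set $P\subseteq C$ and the $a$-child of a node labelled $R$ with $Ra$, using only edges within $C$. Nodes with nonempty labels are *alive*, and they form a BP. Its survival probability $y_C(P)$ is monotone and subadditive in $P$. With $z(\emptyset)=0$, its survival operator is $Mz-B(z)$, where
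$$(Mz)(P):=\sum_a p_a\,z(Pa),\qquad B(z)(P):=\tfrac12\sum_a p_a\,z(Pa)\,z(P\bar a).$$
Call $z$ *additive* if $z(P)=\sum_{q\in P}z(q)$. By disjointness, $M$ preserves additivity. So it also acts as a nonnegative $C\times C$ matrix.

**Problems.** Table 1 places our result among the known ones.

| Problem | Complexity | Reference |
|---|---|---|
| $\nu=0$ | PSPACE-complete | [14, Theorem 18] |
| $\nu=1$ | 2EXPTIME-complete | [14, Theorem 19] |
| approximate $\nu$ | deterministic, doubly exponential in $\varphi$, polynomial in $\mathcal B$ and $\log(1/\varepsilon)$ | [5, 10] |
| approximate $\nu$ | randomized, singly exponential in $\varphi$, polynomial in $\mathcal B$ and $1/\varepsilon$ | Theorem 11 |

*Table 1. LTL model checking of BPs.*

## 3 Basic Results

### 3.1 Forks

A *fork* is a node with two children.

**Lemma 1.** *Suppose that every rule of a BP has at most two children and every type survives with probability at least $\eta$. Then the tree is finite and has at least $m$ forks with probability at most $1/(\eta^2m)$.*

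*Proof.* Let $E_u$ be the event that node $u$ is a fork and no infinite path avoids $u$. Given $E_u$, both children survive with probability at least $\eta^2$. In that case $u$ is the last node common to all infinite paths, which holds for at most one $u$. So $\sum_u\Pr[E_u]\le\eta^{-2}$. In a finite tree $E_u$ holds for every fork, and Markov's inequality applies. ∎

### 3.2 From Acceptance to Survival

Let $C$ be a strongly connected component (SCC) of the product with at least one edge, and let $q\in C$. Call $C$ *forking* if, in the $C$-process, $qva\ne\emptyset\ne qv\bar a$ for some word $v$ and direction $a$. This does not depend on $q$. It is a reachability question on pairs of states, so $|v|\le N^2$ suffices. The next lemma is proved in Appendix A.1.

**Lemma 2.** *Let $\rho$ be the spectral radius of $M$ in the $C$-process. Then $y_C(q)>0$ if and only if $\rho>1$, or $\rho=1$ and $C$ is not forking. In that case:*

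*(a) $y_C(q)\ge2^{-N^{O(1)}}$;*

*(b) with positive probability, some branch carries a run from $q$ that takes every edge of $C$ infinitely often;*

*(c) if $C$ is not forking, then $y_C(qw)=1$ for some $w$ with $|w|\le N^3$.*

**Remark 3.** The corresponding criterion in [14, Lemma 17] uses *proper branching*, where both directions must be available from a single state. Pairs of states are needed. Let $X$ rewrite to $YZ$ or to $D$ with probability $1/2$ each, and let $Y\hookrightarrow X$, $Z\hookrightarrow X$, $D\hookrightarrow D$. Take the unambiguous automaton for $(X(Y+Z))^\omega$ that guesses, before reading an $X$, the letter after it. Then $\rho=1$ and there is no proper branching. Yet almost surely no branch is accepted, because the $X$-nodes form a critical Galton–Watson process. The PSPACE bound of [14] stands; it also follows from the next proposition.

Call $C$ *live* if $y_C(q)>0$ and $C$ has a $j$-accepting edge for every until formula $\psi_j$. Let $V$ consist of the states that can reach a live SCC, and let $P_{\rm init}:=\{(X_0,x)\in V\mid x_{n+1}=0\}$.

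**Proposition 4.** *We have $\nu=y_V(P_{\rm init})$, and $y_V(P)\ge\eta$ for all nonempty $P\subseteq V$, where $\eta=2^{-N^{O(1)}}$. One can compute $V$ from the product in NC.*

*Proof.* An accepting run eventually stays in one SCC, which has accepting edges of all kinds. There are countably many nodes, so almost surely every accepting run ends in a live SCC and thus lies in $V$. Hence $\nu\le y_V(P_{\rm init})$.

By Lemma 2(b), there is $c>0$ such that from each state of $V$ an accepting run exists with probability at least $c$. If the $V$-process from $P_{\rm init}$ survives, then the conditional probability of a violation given the first $k$ levels is at least $c$ for every $k$. By Lévy's zero-one law, survival almost surely implies a violation.

The lower bound follows from Lemma 2(a), since a live SCC is at most $N$ edges away. Computing $V$ requires graph reachability and comparing spectral radii of nonnegative rational matrices with $1$. The latter is in NC [14, Lemma 3]. ∎

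From now on all states are in $V$, and we work in the $V$-process.

### 3.3 Flags

Flag every node independently with probability $\theta>0$. Let $y_\theta(P)$ be the probability that some alive node is flagged. It is again monotone and subadditive in $P$. The next lemma, proved in Appendix A.2, lets us approach $y_V$ by halving $\theta$ polynomially often.

**Lemma 5.** *We have $y_\theta/2\le y_{\theta/2}\le y_\theta$ and $y_V\le y_\theta\le y_V+\theta\cdot2^{N^{O(1)}}$.*

## 4 Thinning

In this section we show that coarse estimates for single states yield fine estimates for all sets.

**Proposition 6.** *Suppose we are given $\theta=2^{-i}$ with $i\geq1$, and powers of two $\ell(q)$ with $y_\theta(q)\le\ell(q)\le8y_\theta(q)$ for all $q\in V$. For any nonempty $P$, one can estimate $y_\theta(P)$ within a factor $1\pm\varepsilon$, with failure probability at most $\beta$, in time $\mathrm{poly}(N,i,1/\varepsilon,1/\beta)$.*

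In Sections 4 and 5 and Appendices B–D, write $y$ for $y_\theta$, and replace each $p_a$ by $(1-\theta)p_a$, also in $M$ and $B$. View a flagged alive node as turning into an immortal type $\top$. Then (1) holds for $y$ with the following operator on nonempty sets:
$$F(z):=\theta+Mz-B(z).$$
Assume that $1/\varepsilon\ge2$ is an integer, and put $K:=8N$ and $L:=4K/\varepsilon$.

### 4.1 The Function $h$

By linear programming, find the additive function $h$ that maximizes $\sum_qh(q)$ subject to
$$0\le h(q)\le L\ell(q),\qquad h(q)\le h^+(q):=\theta L+(Mh)(q)\qquad(q\in V).$$
Feasible vectors are closed under componentwise maximum, so $h$ dominates all of them. The vector $(Ly(q))_q$ is feasible, because $y\le\theta+My$ and $y$ is subadditive. Also $B(y)\le My/2$, so $My\le2(y-\theta)$. Hence
$$Ly\le h\le LKy,\qquad h^+(q)\le2LKy(q)\le2Kh(q).\tag{2}$$
Let $d\ge0$ be the additive function with $d(q)=h^+(q)-h(q)$. Put $\alpha:=\min(1,h)$, so that $\alpha\ge y$. Put $e(P):=d(P)$ if $h(P)<1$, and $e(P):=0$ otherwise. Since $F(\alpha)\le1$ and $F(\alpha)\le\theta+Mh\le h+d$, we have $F(\alpha)\le\alpha+e$.

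### 4.2 The BP $\mathcal T$

The types of the *thinned* BP $\mathcal T$ are the nonempty sets and $\top$, where $\top\hookrightarrow\top$. A set $P$ has the following rules. Their probabilities are the listed weights divided by $\alpha(P)+2e(P)$.

| Right-hand side | Weight |
|---|---|
| $Pa$, for each $a$ | $p_a\,\alpha(Pa)\,(1-\alpha(P\bar a))$ |
| $(Pa,P\bar a)$, for each $a$ | $\frac12p_a\,\alpha(Pa)\,\alpha(P\bar a)$ |
| $(P,P)$ | $e(P)$ |
| $\top$ | $\theta$ |

The weights sum to $F(\alpha)+e\le\alpha+2e$. The remaining probability goes to the empty right-hand side. Let $y_{\mathcal T}$ be the survival probability of $\mathcal T$.

**Lemma 7.** *We have $(1-\varepsilon)y\le\alpha\,y_{\mathcal T}\le y$. In particular, $y_{\mathcal T}\ge1/(2LK)$.*

*Proof.* The survival operator of $\mathcal T$, with value $1$ at $\top$, is
$$F_{\mathcal T}(x)=\frac{F(\alpha x)+2ex-ex^2}{\alpha+2e}.$$
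So $x\le F_{\mathcal T}(x)$ if and only if $\alpha x+ex^2\le F(\alpha x)$. Taking $x=y_{\mathcal T}$ and using (1) gives $\alpha y_{\mathcal T}\le y$.

Now let $z:=(1-\varepsilon)y+h/L^2$. By (2), $z\le(1-3\varepsilon/4)y$, and so $B(z)\le(1-\varepsilon)B(y)$. At a set $P$ we obtain
$$F(z)\ \ge\ \theta+(1-\varepsilon)(y-\theta)+\frac{h+d-\theta L|P|}{L^2}\ \ge\ z+\frac d{L^2},$$
because $|P|/L\le\varepsilon$. Put $x:=z/\alpha\le1$. Wherever $e>0$ we have $\alpha=h\ge Lz$, so $ex^2\le d/L^2$. Thus $x\le F_{\mathcal T}(x)$, and (1) gives $y_{\mathcal T}\ge x\ge(1-\varepsilon)y/\alpha$. Finally, $\alpha\le LKy$. ∎

A *stretch* from $P$ applies rules from the first row of the table until some other rule is chosen. That rule's right-hand side is the *outcome*: a pair of sets, $\top$, or the empty word. Stretches are almost surely finite, but their length can be exponential in $N$. Below, "sampling within $\xi$" refers to total variation distance.

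**Lemma 8.** *The outcome of a stretch from a given set can be sampled within $\xi$ in time $\mathrm{poly}(N,i,L,1/\xi)$.*

We address Lemma 8 in the next section. It completes the argument as follows.

*Proof of Proposition 6.* A *trial* simulates $\mathcal T$ from $P$, stretch by stretch. It succeeds on producing $\top$ or $m:=(2LK)^3/\varepsilon$ forks, and fails if the process dies out first. It needs at most $2m+1$ stretches. By Lemmas 1 and 7, its success probability lies between $y_{\mathcal T}(P)\geq1/(2LK)$ and $(1+\varepsilon)y_{\mathcal T}(P)$.

By Chebyshev's inequality, polynomially many trials estimate this probability within a factor $1\pm\varepsilon$, except with probability $\beta/2$. Multiplying by $\alpha(P)$ gives $y(P)$ within a factor $1\pm3\varepsilon$. Choose $\xi$ so that the sampling errors of all stretches sum to at most $\beta/2$, and rescale $\varepsilon$. ∎

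## 5 Checkpoints

We compare stretches with a Markov chain $\mathcal H$ on single states. From $q$, it takes each edge $q\xrightarrow{a}r$ with probability $p_ah(r)/h^+(q)$. It *exits* with the remaining probability $\theta L/h^+(q)$, which by (2) is at least $\gamma:=\theta/(2K)$.

Each step also *marks* states. An exit marks all states. A step $q\xrightarrow{a}r$ draws one uniform number from $[0,1)$, and marks those $s$ for which the number is less than
$$N\bigl(h(s\bar a)+2d(s)/h(q)\bigr).$$
Formally, a *step* is a transition of $\mathcal H$ together with its marked states.

Start with a set $P$ and a state $q\in P$. After the directions $w$, the *current set* is $Pw$; it contains the state of $\mathcal H$. A *checkpoint* is a step that marks a member of the set current just before it. In particular, the exit is a checkpoint. The *result* is the current set and the transition at the first checkpoint.

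**Lemma 9.** *Given $q\in P$, the result can be sampled within $\xi$ in time $\mathrm{poly}(N,i,L,1/\xi)$.*

The marks are chosen so that all differences between $\mathcal H$ and a stretch can be corrected at checkpoints, and so that polynomially many checkpoints are needed in expectation. In Appendix B we use this to derive Lemma 8 from Lemma 9.

We prove Lemma 9 by repeated squaring. A *block* is a finite sequence of consecutive steps. A *kernel* assigns to each state a finitely supported distribution on blocks starting there, which exit with probability at least $\gamma$. Starting from $q_0=q$, a kernel generates blocks $u_1,u_2,\dots$ with end states $q_1,q_2,\dots$, until a block exits. The exit counts as a special end state.

Let $\tau$ be the index of the block containing the first checkpoint. The *full result* $O$ consists of $\tau$, the position of that checkpoint in $u_\tau$, and the result. Let $O^{(t)}$ be the full result after redrawing $u_t$ independently, conditioned on $q_{t-1}$ and $q_t$.

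**Lemma 10.** *For every kernel, $\ \sum_{t\geq1}\Pr[\,t<\tau\text{ and }O^{(t)}\ne O\,]\le1+16N^7$.*

Lemma 10 is the key to the running time, as its bound does not depend on $\gamma$. It is also the only place where we use triangularity. For an automaton that counts modulo $2$, every one of about $1/\gamma$ blocks could matter. With triangular maps, a disagreement in bit $j$ is created only by a step that sets bit $j$. Once the lower bits agree, the next such step removes it. So long-lived disagreements are correspondingly rare. The proof is in Appendix C.

Squaring a kernel doubles the length of its blocks, but also enlarges its support. By Lemma 10, we can cut the support back to polynomial size with little effect on the result. After polynomially many rounds a single block reaches the exit. Appendix D gives the details and proves Lemma 9.

## 6 LTL

We can now prove the main result.

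**Theorem 11.** *There is a randomized algorithm that, given a BP $\mathcal B$, an LTL formula $\varphi$ with $n$ distinct temporal subformulas, and $\varepsilon,\beta\in(0,1)$, returns a rational $\hat\nu$ such that, for $\nu=1-\mathbb P_{\mathcal B}(\varphi)$,*
$$\Pr\bigl[(1-\varepsilon)\nu\le\hat\nu\le(1+\varepsilon)\nu\bigr]\ge1-\beta .$$
*It runs in time $2^{O(n)}\cdot\mathrm{poly}(|\mathcal B|,|\varphi|,1/\varepsilon,\log(1/\beta))$. In every execution, $\hat\nu=0$ if and only if $\nu=0$.*

*Proof.* Compute $V$, and return $0$ if $P_{\rm init}=\emptyset$. This is correct by Proposition 4. (As an NC computation on a product generated in polynomial space, this test can also be done in PSPACE [14, Lemma 2].)

Otherwise $\nu\ge\eta$. By Lemma 5, we can fix $i^*=N^{O(1)}+O(\log(1/\varepsilon))$ such that $\nu\le y_\theta(P_{\rm init})\le(1+\varepsilon/3)\nu$ for $\theta=2^{-i^*}$.

We compute the bounds $\ell$ required by Proposition 6 for $\theta=2^{-1},\dots,2^{-i^*}$ in turn. For $\theta=1/2$ take $\ell=1$. Given $\ell$ for $\theta$, use Proposition 6 to estimate each $y_\theta(q)$ by some $\hat y(q)$ within a factor $1\pm1/4$. Let $\ell'(q)$ be the power of two in $[\frac43\hat y(q),\frac83\hat y(q))$. By Lemma 5,
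$$y_{\theta/2}(q)\le y_\theta(q)\le\ell'(q)\le\tfrac{10}3y_\theta(q)\le8y_{\theta/2}(q).$$
For the last $\theta$, estimate $y_\theta(P_{\rm init})$ within a factor $1\pm\varepsilon/3$.

There are at most $Ni^*$ calls. Give each a failure probability of $1/(5Ni^*)$, and abort if a call exceeds its time bound or returns an unusable value. Rational probabilities are realized with fair coins up to negligible error. The final estimate is then correct with probability at least $3/4$. Take the median of $O(\log(2/\beta))$ runs, and raise it to $\eta$ if it is smaller. The time bound follows from $N\le2^{n+1}\mathrm{poly}(|\mathcal B|)$. ∎

In particular, $1-\hat\nu$ approximates $\mathbb P_{\mathcal B}(\varphi)$ within additive error $\varepsilon$. Known lower bounds limit two further improvements.

**Proposition 12.** *(a) Unless 2EXPTIME = EXPSPACE, no bounded-error exponential-time algorithm approximates $\mathbb P_{\mathcal B}(\varphi)$ within relative error $1/2$.*

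*(b) Under the randomized exponential-time hypothesis, $2^{O(n)}$ in Theorem 11 cannot be replaced by $2^{o(n)}$.*

*Proof.* (a) Such an algorithm decides whether $\mathbb P_{\mathcal B}(\varphi)=0$, which is 2EXPTIME-hard [14, Theorem 19]. Its coin tosses can be enumerated in exponential space.

(b) We use the reduction of [18]. For a 3-CNF with $n$ clauses, take a BP with a type for each literal, whose unique tree has one branch for each assignment. View each clause $c$ as a set of types, and put $\varphi:=\neg\bigwedge_c\mathsf Fc$. Then $\nu=1$ if the CNF is satisfiable, and $\nu=0$ otherwise. By the sparsification lemma [11], the hypothesis excludes deciding this in randomized time $2^{o(n)}$. ∎

## 7 Conclusions

For arbitrary BPs and LTL formulas, the violation probability can be approximated within relative error $\varepsilon$ in randomized time singly exponential in the formula and polynomial in the BP and $1/\varepsilon$. Backward determinism of the tableau lets an additive function guide a process on sets of states. Its triangular structure lets us skip long paths.

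Approximation is PSPACE-hard, since it includes model checking transition systems against LTL [18]. We do not know whether it is possible in polynomial space, or in deterministic exponential time. We also do not know whether Theorem 11 has an analogue for general unambiguous Büchi automata, whose transitions need not be triangular.

## References

1. M. Arenas, L. A. Croquevielle, R. Jayaram, C. Riveros. #NFA admits an FPRAS. *J. ACM*, 2021.
2. K. B. Athreya, P. E. Ney. *Branching Processes*. Springer, 1972.
3. C. Baier, S. Kiefer, J. Klein, D. Müller, J. Worrell. Markov chains and unambiguous automata. *JCSS*, 2023.
4. C. Baier, S. Klüppelholz, T. Spork. Probabilistic model checking via families of deterministic and unambiguous finite automata. arXiv:2606.21976, 2026.
5. T. Chen, K. Dräger, S. Kiefer. Model checking stochastic branching processes. *MFCS*, 2012.
6. J. Cohen, D. Perrin, J.-É. Pin. On the expressive power of temporal logic. *JCSS*, 1993.
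7. C. Courcoubetis, M. Yannakakis. The complexity of probabilistic verification. *J. ACM*, 1995.
8. J.-M. Couvreur, N. Saheb, G. Sutre. An optimal automata approach to LTL model checking of probabilistic systems. *LPAR*, 2003.
9. T. Dean, P. Dupuis. Splitting for rare event simulation: a large deviation approach to design and analysis. *Stoch. Proc. Appl.*, 2009.
10. K. Etessami, A. Stewart, M. Yannakakis. Polynomial time algorithms for multi-type branching processes and stochastic context-free grammars. *STOC*, 2012.
11. R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *JCSS*, 2001.
12. M. Jerrum, A. Sinclair, E. Vigoda. A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. *J. ACM*, 2004.
13. R. M. Karp, M. Luby, N. Madras. Monte-Carlo approximation algorithms for enumeration problems. *J. Algorithms*, 1989.
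14. S. Kiefer, P. Semukhin, C. Widdershoven. Linear-time model checking branching processes. *CONCUR*, 2021. Numbering follows arXiv:2107.01687.
15. M. Langberg, L. J. Schulman. Universal ε-approximators for integrals. *SODA*, 2010.
16. R. Lyons, R. Pemantle, Y. Peres. Conceptual proofs of L log L criteria for mean behavior of branching processes. *Ann. Probab.*, 1995.
17. R. Peng, D. A. Spielman. An efficient parallel solver for SDD linear systems. *STOC*, 2014.
18. A. P. Sistla, E. M. Clarke. The complexity of propositional linear temporal logics. *J. ACM*, 1985.
19. M. Y. Vardi, P. Wolper. An automata-theoretic approach to automatic program verification. *LICS*, 1986.

## A Proofs of Section 3

### A.1 Proof of Lemma 2

We work in the $C$-process, and write $y=y_C$ and $F(z)=Mz-B(z)$.

*A maximal word.* As in [14, Appendix B.2] and the construction of cuts in [3], we use a word $w$ with $qw\neq\emptyset$ such that
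$$q\in qv\quad\text{implies}\quad qvw=qw.\tag{3}$$
Start with the empty word. If (3) fails, there are $v$ and $r\ne q$ with $q,r\in qv$ and $rw\ne\emptyset$. By reachability on pairs we may take $|v|\le N^2$. Then $qvw$ contains the disjoint sets $qw$ and $rw$, and we replace $w$ by $vw$. This happens at most $N$ times, so $|w|\le N^3$.

*Sufficiency.* Let $x>0$ be the Perron vector of $M$ with entries summing to $1$, extended additively. Then $B(x)\le\rho x$. If $\rho>1$ and $t:=1-1/\rho$, then $F(tx)\ge t\rho(1-t)x=tx$, so $y\ge tx$ by (1). If $\rho=1$ and $C$ is not forking, then $F(x)=x$ on all sets reachable from $q$, so $y(q)\ge x(q)$.

*Necessity.* Let $y(q)>0$. By strong connectivity, $y$ is positive on all nonempty sets. Let $\bar y\ge y$ be the additive function that agrees with $y$ on states. From $y\le My$ we get $\bar y\le M\bar y$. Multiplying by a positive left Perron vector shows that $\rho\ge1$, and that $\bar y=M\bar y$ if $\rho=1$. If $\rho=1$ and a word of length $k$ witnessed forking, we would have the contradiction
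$$y(q)\le(M^ky)(q)=(M^{k+1}y)(q)-(M^kB(y))(q)<(M^{k+1}\bar y)(q)=y(q).$$

*(c)* Each level has at most one alive node. By Lévy's zero-one law, the value of $y$ at its label tends to $1$ on survival. There are finitely many labels, so $y(qv)=1$ for some $v$. Without forking, every nonempty successor of a set of value $1$ has value $1$. Extend $v$ to $v'$ with $q\in qv'$. Then (3) gives $y(qw)=y(qv'w)=1$.

*(a)* If $\rho=1$, this follows from (c). If $\rho>1$, then $\rho-1$ is a nonzero root of $\det((\lambda+1)I-M)$, whose coefficients have $N^{O(1)}$ bits. By Cauchy's root bound, $t\ge2^{-N^{O(1)}}$. Some state $r$ has $x(r)\ge1/N$, and $r$ is at most $N$ edges from $q$. So $y(q)\ge2^{-N^2}t/N$.

*(b)* Let $R:=qw$, and let $c$ label a closed walk at $q$ through all edges of $C$. Call a word *good* if it has the form $vcw$ with $q\in Rv$. By (3), good words lead from $R$ to $R$. In a tree with root label $R$, *select* the root, and select any other node if the word from its nearest selected proper ancestor is good. The selected nodes form a Galton–Watson process, possibly with infinite offspring numbers.

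Consider an alive node at level $k$, reached by $v$ from its nearest selected ancestor (possibly itself). Choose $v'$ with $|v'|\le N$ and $q\in Rvv'$. The tree continues with $v'cw$ with probability at least $2^{-N(N+|cw|)}$, and then it has a selected node below level $k$. As this bound does not depend on $k$ and $y(R)>0$, there are infinitely many selected nodes with positive probability.

Hence, with positive probability, the selected nodes contain an infinite line of descent. If offspring numbers are almost surely finite, this is König's lemma. Otherwise a large finite truncation of the offspring is supercritical. Such a line spells good words $v_1cw,v_2cw,\dots$, and gives the run $q\xrightarrow{wv_1}q\xrightarrow{c}q\xrightarrow{wv_2}q\xrightarrow{c}\cdots$. ∎

### A.2 Proof of Lemma 5

Let $Z$ be the number of alive nodes, so $y_\theta=\mathbb E[1-(1-\theta)^Z]$. This gives $y_\theta/2\le y_{\theta/2}\le y_\theta$ and $0\le y_\theta-y_V\le\theta\,\mathbb E[Z\,\mathbf 1_{Z<\infty}]$. It remains to bound this expectation.

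Call a set $R$, or a node labelled $R$, *safe* if $y_V(R)=1$. Every bottom SCC of $V$ is live. So, by Lemma 2(c) and the definition of forking, each nonempty $P$ has a word $v$ of length at most $m:=N+N^3$ such that $Pv$ is safe or $Pva\ne\emptyset\ne Pv\bar a$ for some $a$. Fix a shortest such word $v_P$.

Let $E_u$ be the event that $u$ is alive, no infinite alive path avoids $u$, and no proper ancestor of $u$ is safe. It depends only on rules chosen outside the subtree at $u$. If $Z<\infty$, then almost surely $E_u$ holds for every alive $u$.

Call $u$ *central* if $E_u$ holds, $u$ survives, and $u$ is safe or has two surviving children. There is at most one central node. Indeed, of two such nodes one would be a proper ancestor of the other. It would not be safe, so it would have two surviving children, and an infinite path would avoid the other node.

Condition on $E_u$ and on the label $P$ of $u$. With probability at least $c:=2^{-N(m+1)}\eta^2$, the tree continues with $v_P$ to a node that is safe or has two surviving children. By minimality of $v_P$, that node is almost surely central. The central node lies at most $m$ levels below at most $m+1$ nodes. Therefore
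$$\mathbb E[Z\,\mathbf 1_{Z<\infty}]\le\sum_u\Pr[E_u]\le(m+1)/c=2^{N^{O(1)}}.\qquad∎$$

## B Proof of Lemma 8

We assume Lemma 9. Let $P_0$ be the given set. We construct a random finite measure whose expectation is the distribution of the nonempty outcomes.

### B.1 The Outcome Distribution

Put $\sigma:=\alpha/(\alpha+2e)$ and $\kappa(P,a):=\sigma(P)(1-\alpha(P\bar a))$. Note that $1-\kappa(P,a)$ is at least $1-\sigma(P)$ and at least $\alpha(P\bar a)$. Let $W(P,w)$ be the product of the factors $p_a\kappa(\cdot,a)$ along $w$ from $P$, or $0$ if $Pw=\emptyset$.

Let $o_P$ be the measure on outcomes given by $\sigma(P)$ times the weights in the last three rows of the table defining $\mathcal T$. A stretch moves from $P$ to $Pa$ with probability $p_a\kappa(P,a)\alpha(Pa)/\alpha(P)$, and stops with a nonempty outcome according to $o_P/\alpha(P)$. So its distribution on nonempty outcomes is
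$$\mathrm{out}=\frac1{\alpha(P_0)}\sum_wW(P_0,w)\,o_{P_0w}.\tag{4}$$

For $R\subseteq P$ define the following quantity, which is additive in $R$:
$$b(P,R):=\theta L|R|+\sum_ap_a\,h(Ra)\,(1-\kappa(P,a)).$$
The total mass $|o_P|$ is at most $b(P,P)$. Indeed, both $\sigma\theta+\sigma B(\alpha)$ and $\sigma e=(1-\sigma)\alpha/2\le(1-\sigma)(\theta L|P|+Mh)/2$ are at most $b(P,P)/2$.

For nonempty $R\subseteq P$ we have $y(R)=\theta+\sum_ap_ay(Ra)(1-y(R\bar a)/2)$ and $y(R\bar a)\le1-\kappa(P,a)$. With (2), this gives
$$y(R)-\sum_ap_a\kappa(P,a)\,y(Ra)\ \ge\ \theta+\tfrac12\sum_ap_a\,y(Ra)(1-\kappa(P,a))\ \ge\ \frac{b(P,R)}{2LK}.$$
Iterating $k$ times and using (2) again,
$$\sum_{|w|<k}W(P,w)\,b(Pw,Rw)+\sum_{|w|=k}W(P,w)\,h(Rw)\ \le\ 2LKy(R)\ \le\ 2Kh(R).\tag{5}$$
Moreover, $d(P)=b(P,P)+\sum_ap_a\kappa(P,a)h(Pa)-h(P)$. Telescoping and applying (5) with $R=P$ yields
$$\sum_wW(P,w)\,d(Pw)\le2Kh(P).\tag{6}$$

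### B.2 Walkers

For $q\in P$, a step $q\xrightarrow{a}r$ is a checkpoint with probability
$$\pi=\pi(P,q,a)=\min\Bigl(1,\ N\max_{s\in P}\bigl(h(s\bar a)+2d(s)/h(q)\bigr)\Bigr).$$
Write $\kappa=\kappa(P,a)$. Since $1-\sigma(P)\le2d(P)/h(P)\le2d(P)/h(q)$, we have
$$1-\kappa\ \le\ \min\Bigl(1,\ h(P\bar a)+\frac{2d(P)}{h(q)}\Bigr)\ \le\ \pi\ \le\ N\Bigl(1-\kappa+\frac{2d(P)}{h(q)}\Bigr).$$
Let $\chi(P,q)$ be the probability that the next step from $(P,q)$ is a checkpoint. Then $h^+(q)\chi(P,q)=\theta L+\sum_ap_ah(qa)\pi(P,q,a)$, and so
$$\frac{b(P,q)}{2K}\ \le\ h(q)\,\chi(P,q)\ \le\ N\,b(P,q)+2N\,d(P).\tag{7}$$

A *walker* follows $\mathcal H$, with its current set, until its first checkpoint. Let $(P,q)$ be its position just before that step. It then does two things and disappears.

1. It *emits* the measure $\dfrac{b(P,q)}{h(q)\chi(P,q)}\cdot\dfrac{o_P}{b(P,P)}$, whose mass is at most $2K$ by (7).
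2. If the step is an edge $q\xrightarrow{a}r$, it creates $\lfloor\omega\rfloor$ or $\lceil\omega\rceil$ new walkers at $(Pa,r)$, with mean
$$\omega:=\frac{\kappa\,h^+(q)/h(q)-(1-\pi)}{\pi}.$$

We have $\omega\ge0$ because $\pi\ge1-\kappa$. We have $\omega\le1+d(q)/(h(q)\pi)\le2K$ because $\pi\ge\min(1,d(q)/h(q))$ and $d(q)/h(q)\le2K-1$.

After one step from $(P,q)$, the expected number of walkers that continue along $q\xrightarrow{a}r$ is
$$\frac{p_ah(r)}{h^+(q)}\,(1-\pi+\pi\omega)=p_a\,\kappa\,\frac{h(r)}{h(q)}.$$
This also holds if $\pi=0$, since then $\kappa=1$ and $d(q)=0$.

Start one walker at $(P_0,q)$, choosing $q\in P_0$ with probability $h(q)/h(P_0)$. Predecessors are unique. So for $r\in P_0w$, the expected number of walkers that read $w$ and arrive at $r$ is $W(P_0,w)h(r)/h(P_0)$. Let $\Xi$ be the sum of all emitted measures. We obtain three facts.

- By (4), $\mathbb E\,\Xi=\frac{\alpha(P_0)}{h(P_0)}\,\mathrm{out}$.
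- By (7), (5) and (6), the expected number of checkpoints is at most $2NK+4N^2K\le6N^2K$.
- By (5) with $R=\{q\}$, a walker at any position $(P,q)$ and its descendants emit expected mass at most $2K$.

Reveal the initial state and then the checkpoints one at a time, and consider the conditional expectation of $|\Xi|$. By the third fact, each revelation changes this martingale by at most $2K+(2K)^2\le6K^2$. By the second fact and orthogonality of the increments, $\mathrm{Var}\,|\Xi|\le36K^4(1+6N^2K)$.

### B.3 The Sampler

Let $\Lambda$ be $h(P_0)/\alpha(P_0)$ times the average of $J$ independent copies of $\Xi$. Then $\mathbb E\Lambda=\mathrm{out}$. Draw an outcome from $\Lambda/\max(1,|\Lambda|)$, and return the empty word with the remaining probability.

On nonempty outcomes, the resulting distribution is dominated by $\mathrm{out}$, and the missing mass is $\mathbb E\max(0,|\Lambda|-1)$. As $\mathbb E|\Lambda|\le1$, this is at most the standard deviation of $|\Lambda|$. Since $h(P_0)/\alpha(P_0)\le LK$, a polynomial $J$ makes it at most $\xi/3$.

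Abort after $18N^2KJ/\xi$ checkpoints, which adds error at most $\xi/3$ by Markov's inequality. Finally, generate each checkpoint by Lemma 9, with errors summing to at most $\xi/3$. ∎

## C Proof of Lemma 10

Let $P_t$ be the current set after $t$ blocks. A superscript $(t)$ refers to the sequence with $u_t$ redrawn. The two sequences are exchangeable.

### C.1 Reduction to Three States

The case $\tau^{(t)}=t$ contributes at most $\sum_t\Pr[\tau=t]=1$. Otherwise both $\tau$ and $\tau^{(t)}$ exceed $t$, and at the cost of a factor $2$ we may assume $\tau\le\tau^{(t)}$. Then $O\ne O^{(t)}$ forces $P_{\tau-1}\ne P^{(t)}_{\tau-1}$. So some $r$ in the symmetric difference $P_t\triangle P_t^{(t)}$ has $r\,u_{t+1}\cdots u_{\tau-1}\ne\emptyset$.

Let $\tau(t,s)$ be the index of the first block after $t$ that has a checkpoint when $P_t$ is replaced by $\{s\}$. Then $\tau=\min_{s\in P_t}\tau(t,s)$. For states $q,s,r$ of one type, define the events
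$$A_t:\quad t<\tau,\quad q_t=q,\quad s\in P_t,\quad r\in P_t\triangle P_t^{(t)};$$
$$D_t:\quad\tau(t,s)<\infty,\quad r\,u_{t+1}\cdots u_{\tau(t,s)-1}\ne\emptyset.$$
In the remaining case, $A_t\cap D_t$ holds for some triple. Given $q_t=q$, the event $D_t$ is independent of the first $t$ blocks and the redrawn block, and its probability $\delta$ does not depend on $t$. There are at most $N^3$ triples, so it suffices to show
$$\delta\sum_t\Pr[A_t]\le8N^4.\tag{8}$$

### C.2 Traces

Encode a state $r=(Z,x)$ as $\hat r=(x,1)\in\{0,1\}^{n+2}$. For a non-exiting block $u$ ending in type $Z$, define a map $\hat g_u$ on $\{0,1\}^{n+2}$. It applies the maps $g_Y$ along $u$ to $x$, from right to left. It keeps the last bit if $(Z,x)$ has a backward path along $u$ within $V$, and sets that bit to $0$ otherwise. This map is triangular.

The *trace* from time $t$ and a pair $(s,r)$ starts at $(q_t,\hat s,\hat r)$ and runs back to time $0$. To pass from time $k$ to $k-1$, it replaces $q_k$ by $q_{k-1}$ and applies $\hat g_{u_k}$ to both vectors. This is a triangular map on $m:=2n+4$ bits.

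Put $z:=(q,\hat s,\hat r)$. Call a time $t\ge0$ *fresh* if $t<\tau$, $q_t=q$, $s\in P_t$, and the trace from $t$ and $(s,r)$ does not visit $z$ at any time before $t$. This depends only on the first $t$ blocks. Let $f:=\sum_t\Pr[t\text{ is fresh}]$. We claim that
$$\delta f\le N^2.\tag{9}$$
The left side is the expected number of fresh $t$ satisfying $D_t$. For such $t$ we have $t<\tau\le\tau(t,s)$. So $s$ and $r$ have descendants $s^*$ and $r^*$ at time $\tau-1$. The earliest time at which the trace from $\tau-1$ and $(s^*,r^*)$ visits $z$ is $t$. Thus $(s^*,r^*)$ determines $t$, which proves (9).

### C.3 Time Reversal

Let $G(q')$ be the expected number of $t$ with $q_t=q'$. It is at most $1/\gamma$, and we may assume $G(q)>0$. Give each finite sequence of blocks from $q_0$ to $q$ its probability divided by $G(q)$. This is a probability distribution.

Read from right to left, it is generated by a Markov chain. At $q'$, this chain terminates with probability $\mathbf 1_{q'=q_0}/G(q')$. It takes a block $u$ that leads from $q''$ to $q'$ with probability $G(q'')/G(q')$ times the kernel's probability of $u$.

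Run this reverse chain from $q$, with two traces starting at $z$. The second trace uses a redrawn block in the first move, and afterwards the same blocks as the first. With respect to the joint history, both traces are Markov chains with the same transition law. From now on, time counts reverse moves.

An *excursion* of a trace runs from a visit to $z$ until the next visit or termination. For a stopping time $S$, let $U(S)$ be the expected total number of visits to $z$ by both traces at times less than $S$. The Markov property at each visit and a union bound give:

> $(*)$ If an excursion has some property with probability $\rho$, then an excursion with this property begins before $S$ with probability at most $\rho\,U(S)$.

Let $S_0:=1$. Let $S_j$ be the first time $k\ge1$ at which the traces agree on bits $1,\dots,j$, or $\infty$ if there is none. By triangularity, such agreement persists. We have $U(S_0)=2$, and we claim
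$$U(S_j)\le2\,U(S_{j-1}).\tag{10}$$

Let $\rho_j$ be the probability that an excursion contains a move that sets bit $j$. If the traces differ in bit $j$ at time $S_{j-1}<\infty$, then one of them has already had such a move. By $(*)$, this happens with probability at most $\rho_jU(S_{j-1})$. Otherwise $S_j=S_{j-1}$. In particular, (10) holds if $\rho_j=0$.

Suppose they do differ. After $S_{j-1}$, a move that sets bit $j$ in one trace sets it to the same value in the other. So until $S_j$ both traces keep their different values of bit $j$, and only one of them can visit $z$. Each of its visits starts an excursion that sets bit $j$ with probability $\rho_j$, in which case there is no further visit before $S_j$. The conditional expected number of additional visits is therefore at most $1/\rho_j$. Multiplying by $\rho_jU(S_{j-1})$ proves (10).

Hence $U(S_m)\le2^{m+1}\le8N^2$.

Call an excursion *special* if it ends by termination and, read forwards as a sequence of blocks from $q_0$, its final time is fresh. An excursion is special with probability $f/G(q)$.

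Suppose $A_t$ holds. As $r\in P_t\triangle P_t^{(t)}$, the traces differ at termination, so $S_m=\infty$. Let $k\le t$ be the earliest forward time at which the first trace visits $z$. Then $k<\tau$, and $u_{k+1}\cdots u_t$ leads from $s$ to $s$. Since predecessors are unique and $s\in P_t$, we have $s\in P_k$. Thus $k$ is fresh, and the last excursion of the first trace is special. By $(*)$,
$$\sum_t\Pr[A_t]\le G(q)\cdot\frac f{G(q)}\cdot U(S_m)\le8N^2f.$$
Together with (9), this gives (8). ∎

## D Proof of Lemma 9

### D.1 Summaries

For a block $u$, let $\mathrm{pre}_u(r)$ be the unique $s$ with $r\in su$, if there is one. For exiting blocks it is undefined. Say that $u$ *stops* $s$ if $u$ contains a checkpoint when started with the set $\{s\}$.

The *summary* of $u$ consists of $\mathrm{pre}_u$ and a chronological list of the steps that are the first checkpoint for some singleton. Each of these at most $N$ entries records the singletons concerned, the transition, and the map $\mathrm{pre}$ of the prefix before the step. A summary has $N^{O(1)}$ bits.

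The first checkpoint for a set is the earliest of those for its members. So the result can be read off a summary, and the summary of $uv$ can be computed in polynomial time from those of $u$ and $v$. The algorithm stores only summaries, while the analysis refers to the underlying blocks.

Fix a collection $\mathcal G$ of results. The algorithm will not depend on $\mathcal G$, so it suffices to bound its error on the event that the result is in $\mathcal G$.

### D.2 Sparsification

Let $\mu$ be a kernel's distribution on blocks, conditioned on given start and end states. An *atom* is a nonempty subset of its support of the form $\{u\mid\mathrm{pre}_u(r)=s\}$, $\{u\mid\mathrm{pre}_u(r)\text{ is undefined}\}$ or $\{u\mid u\text{ stops }s\}$. Let $c\le3N^2$ be the number of atoms. The whole support is a union of atoms.

Put $\iota(u):=\sum_{A\ni u}1/\mu(A)$, summing over atoms. Then $\sum_u\mu(u)\iota(u)=c$. Draw $J$ blocks independently from $\mu\iota/c$, and give each drawn block $u$ the weight $c/(J\iota(u))$. The resulting measure $\tilde\mu$ has expectation $\mu$. Let $\mu'$ be its normalization.

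A *test* is the whole support, a set of the form
$$\{u\mid\text{started with }R,\ uv\text{ has a checkpoint and a result in }\mathcal G\}$$
for a set $R$ and a possibly empty block $v$, or the complement of such a set. A test depends on $v$ only through its summary. So there are $2^{N^{O(1)}}$ tests.

Let $T$ be a test and $E$ a union of atoms. Every $u\in E$ has $1/\iota(u)\le\mu(E)$. By Hoeffding's inequality,
$$\Pr\bigl[\,|\tilde\mu(T\cap E)-\mu(T\cap E)|>\zeta\mu(E)\,\bigr]\le2\exp(-2J\zeta^2/c^2).$$
Let $\zeta\le1/8$. Take a union bound over $T$, $E$ and all pairs of start and end states, and then normalize. For some $J=\mathrm{poly}(N,1/\zeta)$, with probability at least $1-\zeta$ we have in all these cases
$$|\mu'(T\cap E)-\mu(T\cap E)|\le4\zeta\,\mu(E).\tag{11}$$
In particular, $\mu'(E)\ge\mu(E)/2$.

### D.3 The Effect on the Result

Assume (11). We claim that replacing every $\mu$ by $\mu'$ changes the probability of $\mathcal G$ by at most $144\zeta N^7$.

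For $\lambda\in[0,1]$, consider the kernel with conditional distributions $\mu_\lambda:=(1-\lambda)\mu+\lambda\mu'$ and unchanged probabilities of end states. Condition on the sequence $q_0,q_1,\dots$, whose distribution does not depend on $\lambda$. The blocks are then independent. So the derivative in $\lambda$ of the probability of $\mathcal G$ is
$$\sum_t\mathbb E\bigl[\mathbf 1_{t\le\tau}\,(\mu'-\mu)(T_t)\bigr].$$
Here $\mu,\mu'$ belong to $(q_{t-1},q_t)$, and $T_t$ is the test given by $P_{t-1}$ and $u_{t+1}u_{t+2}\cdots$.

If $t=\tau$, let $E_t$ be the whole support. If $t<\tau$, let $E_t$ consist of the blocks that change $O$ when substituted for $u_t$. We check that $E_t$ is a union of atoms in this case too. Let $v$ be the steps after $u_t$ and before the first checkpoint. Since disjoint sets have disjoint images, a block $u$ leaves $O$ unchanged if and only if

- $u$ stops no member of $P_{t-1}$, and
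- $P_{t-1}u$ and $P_t$ agree on every state $r$ such that $v$ stops $r$ or $rv\ne\emptyset$.

Whether $r\in P_{t-1}u$ depends only on $\mathrm{pre}_u(r)$. So the blocks violating one of these conditions form a union of atoms.

Whichever of $T_t$ and its complement does not contain $u_t$ is a subset of $E_t$. By (11),
$$|(\mu'-\mu)(T_t)|\le4\zeta\mu(E_t)\le8\zeta\mu_\lambda(E_t).$$
Now average over $q_0,q_1,\dots$ as well. Lemma 10, applied to the interpolated kernel, gives
$$\sum_t\mathbb E[\mathbf 1_{t\le\tau}\,\mu_\lambda(E_t)]=1+\sum_t\Pr[t<\tau,\ O^{(t)}\ne O]\le18N^7.$$
Integrating over $\lambda$ proves the claim.

### D.4 The Sampler

Begin with the kernel of single steps of $\mathcal H$. It has polynomial size, since each transition has at most $N+1$ possible markings. Perform $k:=\lceil\log_2(\gamma^{-1}\ln(4/\xi))\rceil$ rounds of the following operations.

1. *Square* the kernel: draw a block and, unless it exits, append a second one. This preserves the distribution of the result.
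2. *Sparsify* it as above, with $\zeta:=\xi/(600kN^7)$. At most $(N+1)J$ blocks per state remain.
3. *Round* its probabilities down to multiples of $2^{-j}$, giving the lost mass to an exiting block. At most $1/\gamma$ blocks are drawn in expectation, so this changes the distribution of the result by at most $(N+1)J2^{-j}/\gamma$. Choose $j$ so that this is at most $\xi/(4k)$.

The last two operations do not decrease exit probabilities. After $k$ rounds, a single block therefore fails to exit with probability at most $(1-\gamma)^{2^k}\le\xi/4$. Draw one block from $q$, and return its result for $P$, or an arbitrary result if it has none.

The error in the probability of $\mathcal G$ is at most $k(\zeta+144\zeta N^7)+\xi/4+\xi/4\le\xi$. The numbers $k$, $J$ and $j$, and hence all bit lengths and the running time, are polynomial in $N$, $i$, $L$ and $1/\xi$. ∎
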